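\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\EM}{\mathrm{EM}}
\newcommand{\RT}{\mathrm{RT}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Optimal Privacy Profiles for Private Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

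\begin{document}
\maketitle

\begin{abstract}
Private selection asks for a nearly best one of $m$ candidates whose scores have low sensitivity. Its optimal error is known up to constant factors, and recent work bounds the privacy profiles of particular algorithms. We determine the best privacy profile that \emph{any} algorithm can have at a given error, as $m\to\infty$. For expected error, the exponential mechanism is not optimal. The optimum is attained, at every $\epsilon$ and every R\'enyi order at once, by drawing the parameter of the exponential mechanism uniformly from an interval. In long compositions this allows three times as many selections with the same privacy and, to leading order, the same expected error. For error bounds that hold with high probability, we show that the exponential mechanism does have the optimal profile, also for top-$k$ selection. These results give the exact leading constant of the minimax error for every fixed $(\epsilon,\delta)$. We also compute the exact privacy profile of Report Noisy Max with Gaussian noise, for every $m$.
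\end{abstract}

\section{Introduction}\label{sec:intro}

Many differentially private (DP) algorithms spend their privacy budget on choices: a query to answer, a feature to add, a label to release. Each choice picks one of $m$ candidates with a nearly maximal score. Such steps are repeated many times, so a constant factor in their privacy cost decides how many of them an algorithm can afford.

The standard tools are the exponential mechanism \citep{MT07} and Report Noisy Max (RNM), and their analysis has been tightened repeatedly. \citet{DDR20} found the optimal composition bounds for exponential mechanisms, and \citet{CR21} improved their concentrated DP guarantee. \citet{ZW22} gave R\'enyi DP (RDP) bounds for RNM. \citet{KRW24} argued that selection should be analyzed directly through its privacy profile, the curve $\epsilon\mapsto\delta(\epsilon)$. They bounded this curve for RNM and for the tuning algorithms of \citet{LT19} and \citet{PS22}.

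These results concern given algorithms and leave open how far the improvements can go. The known lower bounds do not settle this. Packing arguments \citep{HT10} are sharp for pure DP but fail when $\delta$ is much larger than $1/m$. The optimality properties of permute-and-flip \citep{MS20} also concern pure DP. Fingerprinting arguments \citep{BUV14,BU17,SU17} give the right order of the error under approximate DP, but not the constant. \citet{EMMZ20} show that the exponential mechanism has the best trade-off between expected error and smoothness, again up to a constant.

We ask which privacy profile is the best possible at a given error. Profiles are curves, and different mechanisms could be best at different values of $\epsilon$. We show that for large $m$ a single curve is best everywhere, and that it depends on how the error is measured.

Our main result concerns expected error. For scores of sensitivity 1, the exponential mechanism with parameter $\tau$ has worst-case expected error $(2+o(1))\log(m)/\tau$ and privacy profile
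$$
\delta_{1,\tau}(\epsilon)=\frac{[e^{\tau/2}-e^{\epsilon/2}]_+^2}{e^\tau-1}.
$$
We prove that the optimal profile at this error is the \emph{average}
\begin{equation}\label{eq:avg}
\bar\delta_\tau(\epsilon)=\frac1\tau\int_0^\tau\frac{[e^{\theta/2}-e^{\epsilon/2}]_+^2}{e^\theta-1}\dd\theta
\end{equation}
(Theorems~\ref{thm:rt} and~\ref{thm:main}). It is attained by running the exponential mechanism with a parameter drawn uniformly from $[0,\tau]$. The same mechanism is optimal at every R\'enyi order $\alpha$. For small $\tau$, it reduces the RDP parameter from about $\alpha\tau^2/8$ to about $\alpha\tau^2/24$.

For error bounds that hold with high probability, no such gain is possible. We show that the optimal profile for selecting $k$ candidates is the profile of $k$ non-adaptively composed exponential mechanisms. The lower bound holds already for counting queries. It determines the minimax error up to an additive $O(\log\log m)$ for fixed $k$, and it gives a sharp constant for the $\sqrt k\log m$ rate when $k$ grows (Corollary~\ref{cor:minimax_hp}).

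We begin with Gaussian RNM, for which we replace the bounds of \citet{KRW24} by the exact profile. For large $m$ it has twice the error of the exponential mechanism with the same profile. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

A dataset is a finite multiset of records. We write $X\sim X'$ if one dataset is obtained from the other by adding a record. Our upper bounds hold for any neighboring relation. For a convex $f:[0,\infty)\to\mathbb R$, let
$$
H_f(P\|Q)=\int f\Big(\frac{P(y)}{Q(y)}\Big)Q(y)\dd y,\qquad
H_f(\M)=\sup_{X\sim X'}H_f\big(\M(X)\|\M(X')\big),
$$
with the usual limiting convention where $Q(y)=0$. The divergence $H_f$ is jointly convex.

The choice $f(z)=[z-e^\epsilon]_+$ gives the hockey-stick divergence $H_{e^\epsilon}(P\|Q)=\sup_E\{P(E)-e^\epsilon Q(E)\}$. The \emph{privacy profile} of $\M$ is $\delta_\M(\epsilon)=H_{e^\epsilon}(\M)$, and $\M$ is $(\epsilon,\delta)$-DP exactly when $\delta_\M(\epsilon)\le\delta$ \citep{BBG18}. We write $G_\mu(\epsilon)=H_{e^\epsilon}(\mathcal N(\mu,1)\|\mathcal N(0,1))$ for the profile of $\mu$-Gaussian DP \citep{DRS22}. For $\alpha>1$ let $f_\alpha(z)=z^\alpha-1-\alpha(z-1)$. The RDP parameter of order $\alpha$ of $\M$ is $\frac1{\alpha-1}\log(1+H_{f_\alpha}(\M))$.

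A score function maps a dataset $X$ to a vector $u(X)\in\mathbb R^m$. Following \citet{DDR20}, it has \emph{range} $\Delta$ if for all $X\sim X'$ the $m$ numbers $u_i(X)-u_i(X')$ lie in an interval of length $\Delta$. Scores of sensitivity 1, meaning $\|u(X)-u(X')\|_\infty\le1$, have range 2. The \emph{counting scores} $u_i(X)=\sum_{x\in X}x_i$, with records $x\in\{0,1\}^m$, have range 1.

\begin{definition}
A top-$k$ mechanism outputs a set $S\subset[m]$ of size $k$. Its error is $u_{(k)}(X)-\min_{i\in S}u_i(X)$, where $u_{(k)}$ is the $k$-th largest score. It is \emph{$(t,\beta)$-accurate} if, on every dataset, the error exceeds $t$ with probability at most $\beta$. For $k=1$, we write $\mathcal R(\M)$ for the supremum over datasets of the expected error.
\end{definition}

The exponential mechanism $\EM_{k,\theta}$ outputs a $k$-subset $S$ with probability proportional to $\exp\big(\frac\theta\Delta\sum_{i\in S}u_i(X)\big)$. For $p\in[0,1]$, $\theta\ge0$ and $\epsilon\geq 0$, define
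$$
p_\theta=\frac{pe^\theta}{1-p+pe^\theta},\qquad
\delta_{k,\theta}(\epsilon)=\max_{p\in[0,1]}H_{e^\epsilon}\big(\Bin(k,p_\theta)\|\Bin(k,p)\big).
$$
For $k=1$ we maximize the concave function $p\mapsto p_\theta-e^\epsilon p$. The maximum is $0$ if $\theta\le\epsilon$. Otherwise
\begin{equation}\label{eq:k1}
\delta_{1,\theta}(\epsilon)=\frac{(e^{\theta/2}-e^{\epsilon/2})^2}{e^\theta-1},
\qquad\text{attained at}\qquad p=\frac{e^{(\theta-\epsilon)/2}-1}{e^\theta-1}.
\end{equation}

\section{Report Noisy Max with Gaussian Noise}\label{sec:rnm}

Gaussian RNM outputs $\arg\max_i\{u_i(X)+Z_i\}$, where the $Z_i\sim\mathcal N(0,\sigma^2)$ are independent. Let $\delta^{\rm RNM}_{m,\sigma}(\epsilon)$ be the supremum of its profile over all score functions of range $\Delta$. The existing bound is as follows.

\begin{theorem}[{\citealp[Thm.~3.2]{KRW24}}]
For scores of sensitivity 1, the profile of Gaussian RNM is at most $m\cdot G_{2/\sigma}(\epsilon)$.
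\end{theorem}

Their bound for $T$ adaptive uses has a factor $m^T$. In related work, \citet{LPB24} give pure DP bounds for bounded scores, and \citet{KGX26} use scores with two values to show that Gaussian RNM can violate a natural Gaussian DP guarantee. We show that scores with two values are always the worst case.

Let $W_n$ be the maximum of $n$ independent $\mathcal N(0,\sigma^2)$ variables. Let $D_{n,l}=W_n-W'_l$, where $W'_l$ is an independent copy of $W_l$.

\begin{theorem}\label{thm:rnm}
For all $m\ge2$, $\sigma>0$ and $\epsilon\in\mathbb R$,
$$
\delta^{\rm RNM}_{m,\sigma}(\epsilon)=\max_{1\le j<m}H_{e^\epsilon}\big(D_{j,m-j}+\Delta\,\|\,D_{j,m-j}\big)
\le H_{e^\epsilon}\big(D_{m,m}+\Delta\,\|\,D_{m,m}\big).
$$
\end{theorem}

Thus $(D_{m,m}+\Delta,D_{m,m})$ is a dominating pair. Products of dominating pairs dominate adaptive compositions \citep{ZDW22}, so numerical accountants can compose Gaussian RNM with no factor $m^T$.

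\begin{corollary}\label{cor:rnm}
Fix $\theta>0$ and let $\sigma=\Delta\sqrt{2\log m}/\theta$. As $m\to\infty$, $\delta^{\rm RNM}_{m,\sigma}(\epsilon)\to\delta_{1,\theta}(\epsilon)$ for all $\epsilon\ge0$, and the worst-case expected error is $(2+o(1))\Delta\log(m)/\theta$.
\end{corollary}

The exponential mechanism has the same profile with half the error. The next two sections decide whether any mechanism does better.

\section{The Optimal Profile for High-Probability Error}\label{sec:hp}

The curve $\delta_{k,\theta}$ is known from composition. The following is Theorem~3 of \citet{DDR20} in our parametrization.

\begin{theorem}[\citealp{DDR20}]\label{thm:ddr}
The worst-case profile of a non-adaptive composition of $k$ mechanisms $\EM_{1,\theta}$ is $\delta_{k,\theta}$.
\end{theorem}

We first check that one exponential mechanism over $k$-subsets achieves this curve. Joint exponential mechanisms with a different score were studied by \citet{GJMR22}.

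\begin{lemma}\label{lem:em}
For all $\epsilon\ge0$ and $\beta\in(0,1)$, the mechanism $\EM_{k,\theta}$ is $(\epsilon,\delta_{k,\theta}(\epsilon))$-DP and $\big(\frac\Delta\theta\log\frac{km}\beta,\beta\big)$-accurate.
\end{lemma}

The converse is non-asymptotic and uses only one point of the profile.

\begin{theorem}\label{thm:hp}
Let $\M$ be any top-$k$ mechanism for the counting scores that is $(\epsilon,\delta)$-DP and $(t,\beta)$-accurate. For every $\theta$ with $d:=\delta_{k,\theta}(\epsilon)>0$ and every integer $L\ge1$,
\begin{equation}\label{eq:hp}
1-\beta\le\frac\delta d+(1-d)^L+k\exp\big(-\lfloor m/k\rfloor\, e^{-\theta(t+L+1)}\big).
\end{equation}
\end{theorem}

The proof is a fingerprinting argument. Each column of the dataset consists of $\Ber(p)$ bits, conditioned on its mean being at least $p_\theta$. In a column that has already met this condition, the next bit is exactly $\Ber(p)$, whereas a past bit is close to $\Ber(p_\theta)$. An accurate mechanism must select such columns, so it reveals which of the two binomial distributions describes a given record.

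The bound transfers to range $\Delta$ by scaling. For $\Delta=2$ one can use the scores $2u_i(X)-|X|$, which have sensitivity 1.

\begin{corollary}\label{cor:profile_hp}
Fix $k$ and $\theta>0$. If top-$k$ mechanisms $\M_m$ for the counting scores are $\big((1+o(1))\log(m)/\theta,\,o(1)\big)$-accurate, then $\liminf_m\delta_{\M_m}(\epsilon)\ge\delta_{k,\theta}(\epsilon)$ for all $\epsilon\ge0$.
\end{corollary}

\begin{corollary}\label{cor:minimax_hp}
Fix $\epsilon\ge0$, $\beta\in(0,1)$ and $0<\delta<1-\beta$. Let $t^*$ be the infimum of all $t$ such that every score function of range $\Delta$ has an $(\epsilon,\delta)$-DP, $(t,\beta)$-accurate top-$k$ mechanism. As $m\to\infty$:
\begin{enumerate}
\item[(a)] If $k$ is fixed and $\theta^*$ solves $\delta_{k,\theta^*}(\epsilon)=\delta/(1-\beta)$, then
$$t^*=\frac{\Delta\log m}{\theta^*}+O(\log\log m).$$
\item[(b)] If $k\to\infty$, $\log k=o(\log m)$, and $\mu$ solves $G_\mu(\epsilon)=\delta/(1-\beta)$, then
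$$t^*=(1+o(1))\frac{\Delta\sqrt k\log m}{2\mu}.$$
\end{enumerate}
\end{corollary}

The order $\sqrt k\log m$ was shown to be necessary by \citet{SU17}. Their result is a bound on the number $n$ of records, for average error and $(1,1/(nm))$-DP. Ours concerns mechanisms that are accurate for all dataset sizes. In that setting it gives the exact constant for each fixed $\delta$.

\section{The Optimal Profile for Expected Error}\label{sec:mean}

From now on $k=1$. For a convex $f$, define
$$
C_f(\theta)=\max_{p\in[0,1]}H_f\big(\Ber(p_\theta)\|\Ber(p)\big),\qquad
\bar C_f(\tau)=\frac1\tau\int_0^\tau C_f(\theta)\dd\theta.
$$
For the hockey-stick divergence these are $\delta_{1,\theta}(\epsilon)$ and the curve $\bar\delta_\tau(\epsilon)$ of \eqref{eq:avg}.

\subsection{Randomizing the Temperature}

The baseline is the exponential mechanism. The first claim below is the reduction to generalized randomized response of \citet{DDR20}. The second is an elementary sharpening of the standard bound $\Delta\log(m)/\theta$.

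\begin{lemma}\label{lem:base}
In the worst case over scores of range $\Delta$, we have $H_f(\EM_{1,\theta})=C_f(\theta)$ and $\mathcal R(\EM_{1,\theta})=\Delta w_m/\theta$. Here $w_m=(1+o(1))\log m$ solves $we^w=(m-1)/e$.
\end{lemma}

\begin{definition}
The \emph{random-temperature mechanism} $\RT_\tau$ draws $\theta$ uniformly from $[0,\tau]$ and runs $\EM_{1,\theta}$.
\end{definition}

\begin{theorem}\label{thm:rt}
For every $m$, every score function of range $\Delta$ and every convex $f$,
$$
\mathcal R(\RT_\tau)\le\frac{\Delta\log m}\tau\qquad\text{and}\qquad H_f(\RT_\tau)\le\bar C_f(\tau).
$$
\end{theorem}

So $\RT_\tau$ keeps the standard error bound of $\EM_{1,\tau}$, although it always uses a smaller parameter. Averaging the bounds $\Delta\log(m)/\theta$ would give infinity, but no score vector is the worst case for all $\theta$ at once. The proof uses the thermodynamic integration identity \citep[see][]{GM98}. Randomizing the parameter of the exponential mechanism was suggested, without an analysis, by \citet[App.~F.1]{M20}.

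\subsection{A Matching Lower Bound}

Call $f$ \emph{admissible} if $f(z)=[z-e^\epsilon]_+$ for some $\epsilon\ge0$, or $f=f_\alpha$ for some $\alpha>1$. The following is our main theorem.

\begin{theorem}\label{thm:main}
For each $m$ there is a score function of sensitivity 1 with the following property. Let $\tau>0$, and let $\M_m$ be arbitrary mechanisms for these scores, for $m$ in an infinite set, with
$$
\mathcal R(\M_m)\le(2+o(1))\frac{\log m}\tau.
$$
Then $\liminf_mH_f(\M_m)\ge\bar C_f(\tau)$ for every admissible $f$. In particular, $\liminf_m\delta_{\M_m}(\epsilon)\ge\bar\delta_\tau(\epsilon)$ for all $\epsilon\ge0$.
\end{theorem}

In the proof of Theorem~\ref{thm:hp}, the scores have a geometric distribution with rate $\theta$, and selecting a high score costs $\delta_{1,\theta}(\epsilon)$. Here we let the rate increase with the score. A mechanism that selects at a height where the rate is $\theta$ pays $C_f(\theta)$. We choose the rates so that this cost is linear in the height. The expected error of any mechanism then determines a lower bound on its cost.

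A \emph{privacy requirement} is a family of constraints $H_f(\M)\le b_f$ with admissible $f$, not depending on $m$. Examples are $(\epsilon,\delta)$-DP, Gaussian DP, any other bound on the profile, RDP, and zero-concentrated DP \citep{BS16}.

\begin{corollary}\label{cor:minimax}
For a privacy requirement, let $\tau^*$ be the supremum of all $\tau$ such that $\bar C_f(\tau)\le b_f$ for all its constraints. If $0<\tau^*<\infty$, the minimax expected error for scores of sensitivity 1 is $(2+o(1))\log(m)/\tau^*$, and $\RT_{\tau^*}$ attains it.
\end{corollary}

\begin{remark}
The gain requires an error that does not concentrate. We have $\bar\delta_\tau(\epsilon)<\delta_{1,\tau}(\epsilon)$ for all $0\le\epsilon<\tau$. By Corollary~\ref{cor:profile_hp}, no mechanism with profile $\bar\delta_\tau$ can guarantee error $(1+o(1))\Delta\log(m)/\tau$ with probability tending to one.
\end{remark}

\section{Applications}\label{sec:app}

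\subsection{Calibrating a Single Selection}

Under $(\epsilon,\delta)$-DP, the optimal expected error is governed by the solution $\tau^*$ of $\bar\delta_\tau(\epsilon)=\delta$. The error of the exponential mechanism is governed by the solution $\theta_{\rm EM}$ of $\delta_{1,\theta}(\epsilon)=\delta$. For fixed $\epsilon>0$ and $\delta\to0$, expanding \eqref{eq:k1} at $\theta=\epsilon$ gives
$$
\tau^*-\epsilon\sim\big(12\,\epsilon(1-e^{-\epsilon})\,\delta\big)^{1/3},\qquad
\theta_{\rm EM}-\epsilon\sim2\big((1-e^{-\epsilon})\,\delta\big)^{1/2}.
$$
Thus the true benefit of a small $\delta$ is of order $\delta^{1/3}$, and the exponential mechanism obtains only order $\delta^{1/2}$.

Under RDP the gain is a constant factor. For fixed $\alpha$ we have $C_{f_\alpha}(\theta)=\alpha(\alpha-1)\theta^2/8+O(\theta^3)$. The optimal RDP parameter is therefore $\alpha\tau^2/24+O(\tau^3)$, compared with $\alpha\tau^2/8+O(\tau^3)$ for $\EM_{1,\tau}$. For $\alpha=2$ there is a closed form:
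\begin{equation}\label{eq:chi}
C_{f_2}(\theta)=\max_p\frac{p(1-p)(e^\theta-1)^2}{(1-p+pe^\theta)^2}=\sinh^2\frac\theta2,\qquad
\bar C_{f_2}(\tau)=\frac{\sinh\tau-\tau}{2\tau}.
\end{equation}

\subsection{Many Adaptive Selections}

In long compositions the factor 3 carries over to $(\epsilon,\delta)$-DP, for every fixed $\delta>0$.

\begin{corollary}\label{cor:comp}
Fix $\mu>0$ and $\epsilon\ge0$, and let $\tau\to0$. Every adaptive composition of $T\sim12\mu^2/\tau^2$ mechanisms $\RT_\tau$ has profile at most $G_\mu(\epsilon)+o(1)$. For $\EM_{1,\tau}$, the worst-case profile reaches $G_\mu(\epsilon)-o(1)$ after $T\sim4\mu^2/\tau^2$ non-adaptive uses.
\end{corollary}

Both mechanisms satisfy the expected error bound $\Delta\log(m)/\tau$ for every $m$. An algorithm whose analysis uses only this bound can therefore make three times as many selections.

If the exponential mechanism is instead calibrated to its exact worst-case error from Lemma~\ref{lem:base}, the factor becomes $3(w_m/\log m)^2$. This approaches 3 slowly. It is about $0.98$ for $m=10^2$, $1.23$ for $m=10^3$ and $1.72$ for $m=10^6$.

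\section{Conclusions}

We have found the optimal privacy profile of selection with low-sensitivity scores and many candidates. The exponential mechanism attains it when the error must be small with high probability. For expected error it is attained by a uniformly random parameter, with a strictly smaller privacy cost.

Our optimality results fix the privacy parameters and let $m\to\infty$. They do not identify the best mechanism for small $m$. The lower bound for expected error uses a specially constructed score function, and we do not know whether counting scores already force the whole curve $\bar\delta_\tau$. The optimal profile for the expected error of top-$k$ selection is also open.

\newpage
\appendix

\section{Proofs for Section~\ref{sec:rnm}}

\subsection{Proof of Theorem~\ref{thm:rnm} (Exact Profile of Gaussian RNM)}

We first show that a maximum of Gaussians is least spread out when the means are equal.

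\begin{lemma}\label{lem:disp}
Let $1\le j\le n$ and $u_1,\dots,u_j\in\mathbb R$. Then $Y=\max_{i\le j}(u_i+Z_i)$ has the law of $g(W_n)$ for a differentiable $g$ with $g'\ge1$.
\end{lemma}

\begin{proof}
By scaling, let $\sigma=1$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $h=\phi/\Phi$. Put $\kappa(y)=h(\Phi^{-1}(e^{-y}))$ for $y>0$, and extend it continuously by $\kappa(0)=0$.

With $z=\Phi^{-1}(e^{-y})$ we have $\mathrm dz/\mathrm dy=-1/h(z)$ and $h'(z)=-h(z)(z+h(z))$. Hence $\kappa'(y)=z+h(z)$. The derivative of this expression in $z$ is $1-zh(z)-h(z)^2=\mathrm{Var}(Z_1\mid Z_1\le z)>0$. Since $z$ decreases in $y$, the function $\kappa$ is concave.

Fix $x$. Let $y_i=-\log\Phi(x-u_i)$ for $i\le j$, let $y_i=0$ for $j<i\le n$, and let $y=\sum_iy_i$. Then $\PP(Y\le x)=e^{-y}$, and the density of $Y$ at $x$ is
$$
e^{-y}\sum_{i=1}^n\kappa(y_i)\le e^{-y}\,n\,\kappa(y/n).
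$$
The right side is the density of $W_n$ at its $e^{-y}$-quantile. So the map $g$ that sends quantiles of $W_n$ to quantiles of $Y$ has $g'\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rnm}]
Fix $X\sim X'$ and $S\subset[m]$. We bound $\PP(\M(X)\in S)-e^\epsilon\PP(\M(X')\in S)$. The cases $S=\emptyset$ and $S=[m]$ give $0$ and $1-e^\epsilon$, which are below every hockey-stick divergence. So let $j=|S|\in\{1,\dots,m-1\}$, and take any $n\ge j$ and $l\ge m-j$.

Let $Y$ and $\tilde Y$ be the largest noisy scores on $X'$ inside and outside $S$. By the definition of range,
$$
\PP(\M(X')\in S)=\PP(Y-\tilde Y>0),\qquad\PP(\M(X)\in S)\le\PP(Y-\tilde Y>-\Delta).
$$
By Lemma~\ref{lem:disp} we may write $Y=g(W_n)$ and $\tilde Y=\tilde g(W'_l)$, with $g',\tilde g'\ge1$.

Let $D=W_n-W_l'$. The density $\rho_n$ of $W_n$ is positive and log-concave, being proportional to $\phi(x/\sigma)\Phi(x/\sigma)^{n-1}$. Given $D=d$, the variable $W_n$ has density proportional to $\rho_n(x)\rho_l(x-d)$, and $W_l'$ has density proportional to $\rho_n(x+d)\rho_l(x)$. By log-concavity, the first law increases with $d$ in the likelihood ratio order and the second decreases, as in \citet{E65}. Let $w(v,d)$ be the $v$-quantile of the first law. Then $w(v,d)-d$ is the $v$-quantile of the second. So $w(v,d)$ is non-decreasing in $d$, and $w(v,d)-d$ is non-increasing. Therefore
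$$
\Psi_v(d)=g\big(w(v,d)\big)-\tilde g\big(w(v,d)-d\big)
$$
satisfies $\Psi_v(d')-\Psi_v(d)\ge d'-d$ for all $d'\ge d$.

If $U$ is uniform on $(0,1)$ and independent of $D$, then $\Psi_U(D)$ has the law of $Y-\tilde Y$. Let $t_v=\inf\{d:\Psi_v(d)>0\}$. Then $d>t_v$ implies $\Psi_v(d)>0$. Also $\Psi_v(d)>-\Delta$ implies $\Psi_v(d+\Delta)>0$, and so $d+\Delta\ge t_v$. Hence
$$
\PP(\M(X)\in S)-e^\epsilon\PP(\M(X')\in S)\le\int_0^1\big[\PP(D+\Delta\ge t_v)-e^\epsilon\PP(D>t_v)\big]\dd v\le H_{e^\epsilon}(D+\Delta\|D).
$$
The choices $(n,l)=(j,m-j)$ and $(n,l)=(m,m)$ give the two upper bounds.

For equality, give the candidates in $S$ the score $-t$ on $X'$ and give the others the score $0$. On $X$, raise the former by $\Delta/2$ and lower the latter by $\Delta/2$. The difference above then equals $\PP(D_{j,m-j}+\Delta>t)-e^\epsilon\PP(D_{j,m-j}>t)$. The density of $D_{j,m-j}$ is log-concave, as a convolution of log-concave densities. Its shifts thus have a monotone likelihood ratio, and the supremum over $t$ is the hockey-stick divergence.
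\end{proof}

\subsection{Proof of Corollary~\ref{cor:rnm}}

If $\log n\sim\log m$, then $\theta W_n/\Delta$ converges after centering to a standard Gumbel variable. If also $\log l\sim\log m$, then $\theta D_{n,l}/\Delta$ converges after centering to a standard logistic variable $\xi$, and the distribution functions converge uniformly. Since $\PP(\xi>t)=p$ implies $\PP(\xi+\theta>t)=p_\theta$,
$$
H_{e^\epsilon}(D_{n,l}+\Delta\|D_{n,l})=\sup_t\big[\PP(D_{n,l}+\Delta>t)-e^\epsilon\PP(D_{n,l}>t)\big]\to\sup_p\,(p_\theta-e^\epsilon p)=\delta_{1,\theta}(\epsilon).
$$
By Theorem~\ref{thm:rnm}, the profile lies between the values for $(n,l)=(\lfloor m/2\rfloor,\lceil m/2\rceil)$ and $(m,m)$.

If $i^*$ is a best candidate, the error is at most $\max_iZ_i-Z_{i^*}$. Its mean is at most $\sigma\sqrt{2\log m}=2\Delta\log(m)/\theta$. Conversely, for fixed $\eta>0$, a candidate that leads all others by $(1-\eta)\sigma\sqrt{2\log m}$ loses with probability tending to one.\qed

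\section{Proofs for Section~\ref{sec:hp}}

\subsection{Proof of Lemma~\ref{lem:em}}\label{app:em}

\emph{Reduction to two values.} Let $P$ and $Q$ be the output laws on $X$ and $X'$. Adding a constant to all scores changes neither law. So $P(S)\propto Q(S)\prod_{i\in S}e^{v_i}$ for some $v\in[0,\theta]^m$. Write $e^{v_i}=\E e^{\theta\xi_i}$ with independent bits $\xi_i$. This shows that $P$ is a mixture of the laws
$$
P_B(S)\propto Q(S)\,e^{\theta|S\cap B|},\qquad B\subset[m].
$$
By convexity, $H_f(P\|Q)\le\max_BH_f(P_B\|Q)$ for every convex $f$.

\emph{Comparison with a binomial.} Fix $B$, let $J=|S\cap B|$, and let $a$ be the law of $J$ under $Q$. Then $a(j)\propto e_j\tilde e_{k-j}$, where $e_j$ and $\tilde e_j$ are the elementary symmetric polynomials of the weights $e^{\theta u_i(X')/\Delta}$ inside and outside $B$. By Newton's inequalities, the sequences $j!\,e_j$ and $j!\,\tilde e_j$ are log-concave. Hence $a(j)/\binom kj$ is log-concave, and its support is an interval.

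The ratio $P_B/Q$ increases with $J$, so the hockey-stick divergence is attained on an event $\{J\ge r\}$. We may assume $0<Q(J\ge r)<1$, since otherwise the divergence is zero. Choose $p\in(0,1)$ such that $b=\Bin(k,p)$ gives $\{j\ge r\}$ the same mass as $a$.

The ratio $a/b$ is log-concave, so $\{j:a(j)\ge b(j)\}$ is an interval. It meets both $\{j<r\}$ and $\{j\ge r\}$, because $a-b$ sums to zero on each. Thus $a-b$ can change sign only from $-$ to $+$ on the first set, and only from $+$ to $-$ on the second. It follows that
$$
\sum_{j\ge r}(a(j)-b(j))e^{\theta j}\le0\le\sum_{j<r}(a(j)-b(j))e^{\theta j}.
$$
Tilting $b$ by $e^{\theta j}$ gives $\Bin(k,p_\theta)$. Therefore $P_B(J\ge r)\le\PP(\Bin(k,p_\theta)\ge r)$, which proves the privacy claim.

\emph{Accuracy.} Fix a set of $k$ best candidates. If the error exceeds $t$, then $S$ contains some $i$ with $u_i<u_{(k)}-t$ and omits some $i'$ in this set. Swapping $i$ for $i'$ is injective and multiplies the probability of $S$ by at least $e^{\theta t/\Delta}$. A union bound over $(i,i')$ bounds the failure probability by $kme^{-\theta t/\Delta}$.\qed

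\subsection{Proof of Theorem~\ref{thm:hp} (Lower Bound for High-Probability Error)}

Choose $p\in(0,1)$ and $r$ that attain $d$. That is, with $q=p_\theta$,
$$
Q_1=\PP(\Bin(k,q)\ge r),\qquad Q_0=\PP(\Bin(k,p)\ge r),\qquad d=Q_1-e^\epsilon Q_0.
$$
We let $n\to\infty$ with all other parameters fixed.

\emph{The datasets.} Let $n_0=\lceil qn\rceil$. Draw an $n\times m$ binary matrix with independent columns, each having the law $\Ber(p)^{\otimes n}$ conditioned on its sum being at least $n_0$. The rows are exchangeable. Write the sum of column $i$ as $n_0+O_i$. For $0\le x\le n-n_0$,
$$
\frac{\PP(O_i=x+1)}{\PP(O_i=x)}=\frac{n-n_0-x}{n_0+x+1}\cdot\frac p{1-p}.
$$
This ratio is at most $e^{-\theta}$ and tends to $e^{-\theta}$. Hence $\PP(O_i\ge x)\to e^{-\theta x}$ for each integer $x\ge0$.

For $0\le j\le L$, let $X_j$ be the multiset of the first $n-L+j$ rows. Let $S_j\sim\M(X_j)$, and define
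$$
A_j=\{i:u_i(X_j)\ge n_0+j\},\qquad s_j=\PP(S_j\subset A_j).
$$
One row raises a count by at most one, so $A_{j+1}\subset A_j$.

\emph{One step.} Fix $j<L$, and let $v$ be the row added to $X_j$ to form $X_{j+1}$. Consider the set of outputs
$$
\mathcal T=\Big\{S\subset A_j:\ |S|=k,\ \sum_{i\in S}v_i\ge r\Big\}.
$$
Applying DP conditionally on the matrix gives $\PP(S_{j+1}\in\mathcal T)\le e^\epsilon\PP(S_j\in\mathcal T)+\delta$.

Condition on the first $n-L+j$ rows and on $S_j$. The columns in $A_j$ already have sum at least $n_0$, so their entries in $v$ are independent $\Ber(p)$ variables. Thus $\PP(S_j\in\mathcal T)=s_jQ_0$.

Now condition on the multiset $X_{j+1}$ and on $S_{j+1}$. By exchangeability, $v$ is a uniformly random row of $X_{j+1}$. Let $\varphi(S)$ be the fraction of rows of $X_{j+1}$ with at least $r$ ones in $S$. Then
$$
\PP(S_{j+1}\in\mathcal T)\ge\E\big[\mathbf 1\{S_{j+1}\subset A_{j+1}\}\,\varphi(S_{j+1})\big].
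$$
Given their sums, the columns are independent and uniformly arranged, and each sum divided by $n$ tends to $q$ in probability. So the entries of any two rows converge jointly to independent $\Ber(q)$ variables. For each fixed $S$, this gives $\E\varphi(S)\to Q_1$ and $\mathrm{Var}\,\varphi(S)\to0$. There are finitely many $S$, so $\E\max_S|\varphi(S)-Q_1|\to0$. We conclude that
$$
s_{j+1}Q_1\le e^\epsilon Q_0s_j+\delta+o(1).
$$

\emph{Iteration.} Let $\rho=e^\epsilon Q_0/Q_1=1-d/Q_1\le1-d$. Since $s_0\le1$,
$$
s_L\le\rho^L+\frac{\delta}{Q_1(1-\rho)}+o(1)\le(1-d)^L+\frac\delta d+o(1).
$$
If at least $k$ columns have $O_i\ge t+L$ and the error on $X_L$ is at most $t$, then $S_L\subset A_L$. Take $k$ disjoint groups of $\lfloor m/k\rfloor$ columns. The probability that some group contains no such column is at most the last term of \eqref{eq:hp}, plus $o(1)$. So $s_L$ is at least $1-\beta-o(1)$ minus that term. Letting $n\to\infty$ proves \eqref{eq:hp}.\qed

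\subsection{Proof of Corollaries~\ref{cor:profile_hp} and~\ref{cor:minimax_hp}}

\begin{lemma}\label{lem:curve}
Fix $\epsilon\ge0$.
\begin{enumerate}
\item[(a)] The function $\theta\mapsto\delta_{k,\theta}(\epsilon)$ is continuous and non-decreasing, from $0$ to $1$. Near any point where it is positive, it increases at a rate of at least some $c>0$.
\item[(b)] If $k\to\infty$ and $\theta\sqrt k\to2\mu$, then $\delta_{k,\theta}(\epsilon)\to G_\mu(\epsilon)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function is the maximum over $p\in[0,1]$ and $r\in[k]$ of
$$
\psi(\theta,p,r)=\PP(\Bin(k,p_\theta)\ge r)-e^\epsilon\PP(\Bin(k,p)\ge r).
$$
This gives continuity and monotonicity, and $p=e^{-\theta/2}$ gives the limit 1. The derivative $\partial_\theta\psi$ is continuous, and it is positive for $0<p<1$. Also $\psi\le0$ for $p\in\{0,1\}$. So $\partial_\theta\psi$ has a positive minimum on each compact set $\{\theta\le\theta_1,\ \psi\ge d_1\}$ with $d_1>0$. To finish, keep a maximizing $(p,r)$ fixed while increasing $\theta$.

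(b) Let $p=p(k)\to p^*$. Under $\Bin(k,p_\theta)$, the privacy loss $\ell=\theta J-k\log(1-p+pe^\theta)$ is a sum of $k$ independent terms of size at most $\theta$. Its mean tends to $s^2/2$ and its variance to $s^2$, where $s^2=4\mu^2p^*(1-p^*)$. By the central limit theorem, the divergence $\E[1-e^{\epsilon-\ell}]_+$ tends to $G_s(\epsilon)\le G_\mu(\epsilon)$. Apply this to convergent subsequences of maximizers, and to $p=1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:profile_hp}]
Take $\theta'<\theta$ with $d=\delta_{k,\theta'}(\epsilon)>0$. Apply \eqref{eq:hp} with $\theta'$, with $\delta=\delta_{\M_m}(\epsilon)$ and with $L$ fixed. The last term tends to zero, so $\liminf_m\delta_{\M_m}(\epsilon)\ge d\,(1-(1-d)^L)$. Let $L\to\infty$ and $\theta'\to\theta$. If no such $\theta'$ exists, then $\delta_{k,\theta}(\epsilon)=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax_hp}]
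By scaling, let $\Delta=1$. Let $d^*=\delta/(1-\beta)$. For the upper bounds, run $\EM_{k,\theta}$ with probability $1-\beta+\eta$, where $0<\eta<\beta$, and otherwise output a fixed set. By Lemma~\ref{lem:em} and convexity, this mechanism is $(\theta^{-1}\log(km/\eta),\beta)$-accurate, and it is $(\epsilon,\delta)$-DP if
\begin{equation}\label{eq:abstain}
(1-\beta+\eta)\,\delta_{k,\theta}(\epsilon)\le\delta.
\end{equation}

(a) Let $h=1/\log m$. By Lemma~\ref{lem:curve}(a), the choice $\theta=\theta^*-h$ and $\eta=h^2$ satisfies \eqref{eq:abstain} for large $m$. For the lower bound take $\theta=\theta^*+h$, so that $\delta/d\le1-\beta-c'h$ for a constant $c'>0$. Take $L=O(\log\log m)$ with $(1-d^*)^L\le h^2$. If $t\le(\log m-\log\log m)/\theta-L-1$, the last term of \eqref{eq:hp} is at most $km^{-1/(2k)}=o(h)$. Then \eqref{eq:hp} fails for large $m$. In both cases $\log(m)/\theta=\log(m)/\theta^*+O(1)$.

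(b) Take $\theta=2\mu'/\sqrt k$ and use Lemma~\ref{lem:curve}(b). If $\mu'<\mu$, then \eqref{eq:abstain} eventually holds with a small constant $\eta$. If $\mu'>\mu$, then $\delta/d$ tends to a limit below $1-\beta$. For a large constant $L$ and any fixed $\gamma>0$, \eqref{eq:hp} then eventually fails whenever $t\le(1-\gamma)\log(m)/\theta-L-1$. Indeed, its last term is at most $k\exp(-m^\gamma/(2k))\to0$. Let $\mu'\to\mu$ and $\gamma\to0$.
\end{proof}

\section{Proofs for Section~\ref{sec:mean}}

\subsection{Proof of Lemma~\ref{lem:base} and Theorem~\ref{thm:rt}}

For $k=1$, the laws in Appendix~\ref{app:em} satisfy $H_f(P_B\|Q)=H_f(\Ber(p_\theta)\|\Ber(p))$ with $p=Q(B)$. Every $p\in(0,1)$ arises from scores with two values. So the worst case is $C_f(\theta)$.

Let $x_2,\dots,x_m\geq 0$ be the gaps to the best score, in units of $\Delta/\theta$. In these units, the expected error is at most $w$ exactly when $\sum_{i\ge2}(x_i-w)e^{-x_i}\le w$. The maximum of the left side is $(m-1)e^{-w-1}$. This proves Lemma~\ref{lem:base}.

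Joint convexity now gives $H_f(\RT_\tau)\le\bar C_f(\tau)$. For the error, let $Z(\theta)=\frac1m\sum_ie^{\theta u_i/\Delta}$. The expected score of $\EM_{1,\theta}$ is $\Delta\,(\log Z)'(\theta)$, and $Z(0)=1$. Hence the expected score of $\RT_\tau$ is
$$
\frac\Delta\tau\int_0^\tau(\log Z)'(\theta)\dd\theta=\frac\Delta\tau\log Z(\tau)\ge\max_iu_i-\frac{\Delta\log m}\tau.
$$
This proves Theorem~\ref{thm:rt}.\qed

\subsection{Two Auxiliary Lemmas}

A mechanism may use the whole dataset and not just the scores. The first lemma gives a score function for which this does not help. Its construction is the $\mathbb Z/2$-homology cover of a graph, used for metric embeddings by \citet{AGS12}. Let $V=\{-m,\dots,m\}^m$.

\begin{lemma}\label{lem:cover}
There is a score function $u$ of sensitivity 1, over a finite set of records, with the following property. For every mechanism $\M$ there are distributions $\bar\M(y)$ on $[m]$, for $y\in V$, such that:
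\begin{enumerate}
\item[(i)] $\E_{I\sim\bar\M(y)}[\max_iy_i-y_I]\le\mathcal R(\M)$;
\item[(ii)] $H_f(\bar\M(y)\|\bar\M(y'))\le H_f(\M)$ for all convex $f$, whenever $\|y-y'\|_\infty=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Join $y,y'\in V$ by an edge if $\|y-y'\|_\infty=1$. The records are the edges of this connected graph. Let $\mathcal F_y$ be the family of edge sets whose set of odd-degree vertices is $\{0\}\triangle\{y\}$. These families are disjoint, and $\mathcal F_y$ contains every path from $0$ to $y$.

Suppose $X\in\mathcal F_y$ and $X'\in\mathcal F_{y'}$ with $y\ne y'$. The odd-degree vertices of $X\triangle X'$ are exactly $y$ and $y'$, so $X\triangle X'$ contains a path between them. Hence $|X\triangle X'|\ge\|y-y'\|_\infty$. Let $\mathrm{dist}$ be the add/remove distance, and define
$$
u_i(X)=\min\{y_i+\mathrm{dist}(X,X'):y\in V,\ X'\in\mathcal F_y\}.
$$
Then $u$ has sensitivity 1, and $u(X)=y$ for all $X\in\mathcal F_y$.

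Let $\bar\M(y)$ be the law of $\M(X)$ for a uniformly random $X\in\mathcal F_y$. Property (i) is immediate. For an edge $e=\{y,y'\}$, the map $X\mapsto X\triangle\{e\}$ is a bijection from $\mathcal F_y$ to $\mathcal F_{y'}$ that pairs neighboring datasets. Joint convexity gives (ii).
\end{proof}

For admissible $f$, let $\theta_0=\epsilon$ in the hockey-stick case and $\theta_0=0$ in the R\'enyi case. In both cases $f\ge0$.

\begin{lemma}\label{lem:adm}
Let $f$ be admissible. Then $C_f$ is continuous, vanishes on $[0,\theta_0]$, and is strictly increasing on $[\theta_0,\infty)$. On $(\theta_0,\infty)$ there are continuous functions $p^*(\theta)\in(0,1)$ and $a_b(\theta),c_b(\theta)$, for $b\in\{0,1\}$, such that
\begin{gather}
a_b(\theta)\,z-c_b(\theta)\le f(z)\quad\text{for all }z\ge0,\label{eq:minorant}\\
\E_{b\sim\Ber(p^*(\theta)_\theta)}\,a_b(\theta)-\E_{b\sim\Ber(p^*(\theta))}\,c_b(\theta)=C_f(\theta).\label{eq:tight}
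\end{gather}
\end{lemma}

\begin{proof}
In the hockey-stick case, use \eqref{eq:k1} with $(a_1,c_1)=(1,e^\epsilon)$ and $(a_0,c_0)=(0,0)$.

For $f_\alpha$, put $A=e^{\alpha\theta}-1$ and $B=e^\theta-1$. Then
$$
\log\big(1+H_{f_\alpha}(\Ber(p_\theta)\|\Ber(p))\big)=\log(1+pA)-\alpha\log(1+pB).
$$
For $\theta>0$ and $0<p<1$, its derivative in $\theta$ is $\alpha(p_{\alpha\theta}-p_\theta)>0$. As a function of $p$, it vanishes at $0$ and $1$ and is positive in between. Its only stationary point is $p^*=(A-\alpha B)/((\alpha-1)AB)$, which is therefore the maximizer. This gives the claims about $C_f$ and $p^*$. Finally, let $a_bz-c_b$ be the tangent line of $f_\alpha$ at the likelihood ratio of the outcome $b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Lower Bound for Expected Error)}

Use the score function of Lemma~\ref{lem:cover}. Fix an admissible $f$, and write $C=C_f$. We may assume $\tau>\theta_0$, since otherwise $\bar C_f(\tau)=0$. Fix $\eta\in(0,1)$ and an integer $L\ge1$. All $o(1)$ terms refer to $m\to\infty$ with $f,\tau,\eta,L$ fixed.

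\paragraph{Step 1: a cost that is linear in the height.}
For $z\ge0$, define $\theta(z)\in[\theta_0,\tau]$ by
$$
C(\theta(z))=\min\{z,1\}\cdot C(\tau).
$$
This function is continuous and non-decreasing, and it equals $\tau$ on $[1,\infty)$. Its integral is
\begin{equation}\label{eq:area}
\Theta:=\int_0^1\theta(z)\dd z=\int_0^\tau\Big(1-\frac{C(s)}{C(\tau)}\Big)\dd s=\tau\Big(1-\frac{\bar C_f(\tau)}{C(\tau)}\Big)>0.
\end{equation}
Let $R=\log(m)/\Theta$.

Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,\eta/2]$ and equal to $1$ on $[\eta,\infty)$. With $\tilde\theta(z)=\theta(\max\{z,\eta/2\})$, define
$$
p(z)=p^*(\tilde\theta(z)),\quad q(z)=p(z)_{\theta(z)},\quad
a(b,z)=\chi(z)\,a_b(\tilde\theta(z)),\quad c(b,z)=\chi(z)\,c_b(\tilde\theta(z)).
$$
These functions are continuous in $z$ and constant for $z\ge1$, so they are bounded and uniformly continuous. Since $f\ge0$, \eqref{eq:minorant} gives
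\begin{equation}\label{eq:minorant2}
a(b,z)\,s-c(b,z)\le f(s)\qquad\text{for all }s\ge0.
\end{equation}
Let $\bar a(z)=\E_{b\sim\Ber(q(z))}a(b,z)$ and $\bar c(z)=\E_{b\sim\Ber(p(z))}c(b,z)$. By \eqref{eq:tight},
\begin{equation}\label{eq:linear}
\bar a(z)-\bar c(z)=\chi(z)\,C(\theta(z))\ge C(\tau)\big(\min\{z,1\}-\eta\big).
\end{equation}

\paragraph{Step 2: the random scores.}
Each candidate $i$ follows an independent Markov chain $x_i^0,\dots,x_i^L$ on the non-negative integers. The initial law is
$$
\pi_0(x)\propto\exp\Big(-\sum_{s=1}^x\theta(s/R)\Big),
$$
and $x_i^{j+1}=x_i^j+b_i^j$ with $b_i^j\sim\Ber(p(x_i^j/R))$. Let $\pi_j$ be the law of $x_i^j$. The score vectors are given by $y_i^j=2x_i^j-j$, so $\|y^{j+1}-y^j\|_\infty=1$.

Beyond $R$, the weights of $\pi_0$ decay by a factor $e^{-\tau}$ per step. Hence the normalizing constant is $O(R)$, and all $y^j$ lie in $V$ with probability $1-o(1)$. For $x=\lfloor(1-\eta)R\rfloor$, monotonicity of $\theta$ gives
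$$
\sum_{s=1}^x\theta(s/R)\le R\int_0^{1-\eta}\theta(z)\dd z+\tau=(1-\gamma)\log m+\tau,
$$
where $\gamma=\Theta^{-1}\int_{1-\eta}^1\theta(z)\dd z>0$. Therefore $m\pi_0(x)\to\infty$. The chains never decrease, so with probability $1-o(1)$,
\begin{equation}\label{eq:top}
\max_ix_i^j\ge\lfloor(1-\eta)R\rfloor\qquad\text{for all }j\le L.
\end{equation}

Given all the chains, draw $I_j\sim\bar\M_m(y^j)$. If $y^j\notin V$, let $I_j$ be the first maximizer of $y^j$ instead. Let $z_j=x^j_{I_j}/R$ be the selected height. By Lemma~\ref{lem:cover}(i),
$$
\E\Big[\max_i x_i^j/R-z_j\Big]\le\frac{\mathcal R(\M_m)}{2R}\le\frac\Theta\tau+o(1).
$$
The map $z\mapsto\min\{z,1\}$ is 1-Lipschitz. With \eqref{eq:top} and \eqref{eq:area}, this gives
\begin{equation}\label{eq:height}
\E\min\{z_j,1\}\ge1-\eta-\frac\Theta\tau-o(1)=\frac{\bar C_f(\tau)}{C(\tau)}-\eta-o(1).
\end{equation}

\paragraph{Step 3: the reversed chain.}
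Let $r_j(x)=\pi_j(x-1)/\pi_j(x)$. We claim that for each $j\le L$,
\begin{equation}\label{eq:ratio}
r_j(x)=e^{\theta(x/R)}+o(1)\qquad\text{uniformly in }x\ge j+1.
\end{equation}
For $j=0$ this is exact. Assume it holds for $j$. For $x\ge j+1$ and $z=x/R$,
$$
\frac{\pi_{j+1}(x)}{\pi_j(x)}=1-p\Big(\frac xR\Big)+p\Big(\frac{x-1}R\Big)r_j(x)=1-p(z)+p(z)e^{\theta(z)}+o(1).
$$
The main term is at least 1 and is uniformly continuous in $z$. Dividing this identity at $x-1$ by the one at $x$ gives $r_{j+1}(x)=(1+o(1))\,r_j(x)$, uniformly in $x\ge j+2$. This proves \eqref{eq:ratio}. By Bayes' rule, uniformly in $x>L$,
\begin{equation}\label{eq:back}
\PP\big(b_i^j=1\mid x_i^{j+1}=x\big)=\frac{\pi_j(x-1)\,p((x-1)/R)}{\pi_{j+1}(x)}=q(x/R)+o(1).
\end{equation}

\paragraph{Step 4: testing consecutive score vectors.}
Fix $j<L$ and condition on the chains. By \eqref{eq:minorant2}, any distributions $P,Q$ on $[m]$ satisfy
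$$
H_f(P\|Q)\ge\sum_i\Big[P(i)\,a(b_i^j,x_i^j/R)-Q(i)\,c(b_i^j,x_i^j/R)\Big].
$$
Apply this to $P=\bar\M_m(y^{j+1})$ and $Q=\bar\M_m(y^j)$, and use Lemma~\ref{lem:cover}(ii). The functions $a$ and $c$ are bounded, so the event that a score vector leaves $V$ contributes $o(1)$. Taking expectations,
\begin{equation}\label{eq:test}
H_f(\M_m)\ge\E\,a\big(b^j_{I_{j+1}},x^j_{I_{j+1}}/R\big)-\E\,c\big(b^j_{I_j},x^j_{I_j}/R\big)-o(1).
\end{equation}

The index $I_j$ depends on the chains only through $x^j$. Given $(x^j,I_j)$, the bit $b^j_{I_j}$ is therefore $\Ber(p(z_j))$. So the second expectation in \eqref{eq:test} equals $\E\,\bar c(z_j)$.

In the first expectation, we may replace $x^j_{I_{j+1}}/R$ by $z_{j+1}$ at a cost $o(1)$, since they differ by at most $1/R$. The index $I_{j+1}$ depends on the chains only through $x^{j+1}$, and the chains are independent. Given $(x^{j+1},I_{j+1})$, the law of $b^j_{I_{j+1}}$ is therefore given by \eqref{eq:back} whenever $z_{j+1}>L/R$. For $z\le L/R$ and large $m$ we have $\chi(z)=0$, so $a(b,z)=\bar a(z)=0$. Thus the first expectation is $\E\,\bar a(z_{j+1})+o(1)$, and
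$$
H_f(\M_m)\ge\E\,\bar a(z_{j+1})-\E\,\bar c(z_j)-o(1).
$$

\paragraph{Step 5: averaging along the chain.}
The heights $z_j$ and $z_{j+1}$ need not have the same law. Averaging over $j=0,\dots,L-1$ removes this mismatch, up to two boundary terms:
$$
H_f(\M_m)\ge\frac1L\sum_{j=0}^{L-1}\E\big[\bar a(z_j)-\bar c(z_j)\big]-\frac{2\|\bar a\|_\infty}L-o(1).
$$
By \eqref{eq:linear} and \eqref{eq:height},
$$
\liminf_mH_f(\M_m)\ge\bar C_f(\tau)-2\eta\,C(\tau)-\frac{2\|\bar a\|_\infty}L.
$$
The function $\bar a$ does not depend on $L$. Let $L\to\infty$ and then $\eta\to0$.\qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

Each $\bar C_f$ is continuous and non-decreasing. By Theorem~\ref{thm:rt} with $\Delta=2$, the mechanism $\RT_{\tau^*}$ meets the requirement and has expected error at most $2\log(m)/\tau^*$. For $\tau>\tau^*$, some constraint has $\bar C_f(\tau)>b_f$. By Theorem~\ref{thm:main}, mechanisms that meet this constraint can have error at most $2\log(m)/\tau$ for only finitely many $m$.\qed

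\section{Proof of Corollary~\ref{cor:comp} (Adaptive Composition)}

The claim about $\EM_{1,\tau}$ follows from Theorem~\ref{thm:ddr} and Lemma~\ref{lem:curve}(b). The claim about $\RT_\tau$ is a central limit theorem of the kind proved by \citet{DRS22}. We give a direct proof that uses only a variance bound.

For $s,x>0$ and a standard normal $Z$, let
$$
F_s(x)=\E\big[xe^{\sqrt sZ-s/2}-e^\epsilon\big]_+.
$$
Then $F_s(x)\ge[x-e^\epsilon]_+$ by Jensen's inequality, and $F_s(1)=G_{\sqrt s}(\epsilon)$. Differentiation gives
$$
2\,\partial_sF_s(x)=x^2F_s''(x)=\frac{e^\epsilon}{\sqrt s}\,\phi\Big(\frac{\log x-\epsilon-s/2}{\sqrt s}\Big)\ge0.
$$
Fix $s_0>0$. By this formula, $x^3F_s'''(x)$ and $\partial_s^2F_s(x)$ are bounded for $x>0$ and $s\in[s_0,s_0+2\mu^2]$.

Fix $X\sim X'$. Let $\Lambda_n$ be the likelihood ratio of the first $n$ outputs, and take expectations under $X'$. Given the past, the ratio $r=\Lambda_{n+1}/\Lambda_n$ has mean 1 and lies in $[e^{-\tau},e^\tau]$, since $\RT_\tau$ is a mixture of $\tau$-DP mechanisms. By Theorem~\ref{thm:rt} and \eqref{eq:chi}, its variance is at most $\nu=\bar C_{f_2}(\tau)=\tau^2/12+O(\tau^4)$. Taylor's theorem, first in $x$ and then in $s$, gives
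$$
\E\big[F_s(\Lambda_{n+1})\mid\text{past}\big]\le F_s(\Lambda_n)+\tfrac\nu2\Lambda_n^2F_s''(\Lambda_n)+O(\tau^3)\le F_{s+\nu}(\Lambda_n)+O(\tau^3).
$$
Applying this $T$ times, starting from $s=s_0$,
$$
\E[\Lambda_T-e^\epsilon]_+\le\E F_{s_0}(\Lambda_T)\le F_{s_0+T\nu}(1)+O(T\tau^3)\to G_{\sqrt{s_0+\mu^2}}(\epsilon).
$$
The bound is uniform over the datasets and the adaptive choice of scores. Letting $s_0\to0$ completes the proof.\qed

\end{document}
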